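# Component-Wise Markov Chain Monte Carlo: Short Proofs of Three Ergodicity Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Jones and Neath proved that component-wise independence samplers are uniformly ergodic when the importance weight is bounded and the target satisfies a cross-ratio inequality. For two variables, at least one of them updated by a Gibbs step, they also showed that drift and minorization for a marginal chain make the random scan geometrically ergodic. We give short proofs of these theorems. The first follows, with its original constant, from a normalization of the importance weight and an inequality between three numbers. The two-variable results follow from a one-step recursion for the total variation distance, with no irreducibility, small set or drift argument for the random scan. Their geometric bounds hold from almost every starting point, and from an explicit set of starting points in the Gibbs case. An example shows that an exceptional set is unavoidable.

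## 1. Introduction

Suppose that $\varpi$ is a probability distribution on $\mathsf X\subseteq\mathbb R^q$ from which direct sampling is impractical. A component-wise Markov chain Monte Carlo algorithm splits the state into blocks and refreshes one block at a time. The blocks may be visited in a fixed order, in a random order, or singly at random. One would like a convergence guarantee for the first scheme to carry over to the other two.

Let $P$ be a Markov kernel preserving $\varpi$, and write $\|\nu-\varpi\|=\sup_E|\nu(E)-\varpi(E)|$. The guarantees of interest have the form
$$
\|P^n(z,\cdot)-\varpi\|\le M(z)t^n\qquad\text{for all }n,\tag{1}
$$
where $0<t<1$. We call $P$ *uniformly ergodic* if $M$ can be taken bounded, and *geometrically ergodic* if it can be taken finite $\varpi$-almost everywhere.

Johnson, Jones and Neath (2013), henceforth JJN, give three principal criteria for (1). Their Theorem 4 concerns component-wise independence samplers, Theorem 7 two-variable Gibbs samplers, and Theorem 8 two-variable Metropolis–Hastings-within-Gibbs samplers. Since they do not single out one of these as the main theorem, we prove all three.

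Several approaches to the two-variable results are known. JJN construct a drift function for the random scan Gibbs sampler, whose level sets must then be shown to be small; see the accounts in Tan, Jones and Hobert (2012) and Johnson and Burbank (2012). The most economical general approach we know is that of Qin and Jones (2022), which also dispenses with JJN's conditions on the proposal. It compares $L^2$ operator norms and then, for irreducible chains, returns to total variation through the equivalence theorems of Roberts and Rosenthal (1997) and Roberts and Tweedie (2001). That return step rests on the theory of small sets. For spectral gap comparisons with more components, see Gaitonde and Mossel (2024) and Kwon, Jones and Qin (2026).

Our main device, Lemma 1, eliminates the return step. It starts from the familiar splitting of a dominating kernel, as in Lemma 2.2 of Qin and Jones (2022). It then shows that the total variation distance itself, viewed as a function of the starting point, contracts in $L^2$. The only convergence theorem we import is Harris' theorem, applied to the marginal chain for which drift and minorization are assumed. To identify the good starting points in the Gibbs case, we cancel repeated updates. This idea is due to Diaconis, Khare and Saloff-Coste (2008, Section 4.2), who used it for the beta/binomial sampler. We replace their enumeration of words and tail estimate by a single binomial expectation.

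For independence samplers, the only earlier proof we know is in JJN's supplement, which we were unable to consult. As we recall it, that proof considers the sweep in which every proposal is accepted, groups the coordinates into runs according to their acceptance ratios, and recombines the runs by an auxiliary induction. We use the same sweep, but a normalization makes the grouping unnecessary.

One qualification is needed. JJN state (1) with $M$ finite everywhere, and their two-variable minorization hypothesis has two readings. Under the literal reading we prove uniform ergodicity. Under the weaker reading used in their examples, the everywhere statement is false (Example 2 below), and we prove it almost everywhere.

Section 2 sets up notation, Section 3 states the results, and Section 4 gives two examples. Complete proofs are in the Supplement at the end.

## 2. Component-Wise Updates

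Let $\varpi$ have density $\pi$ with respect to $\mu=\mu_1\times\cdots\times\mu_d$ on $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$. Let $P_i$ be a Markov kernel that preserves $\varpi$ and changes only coordinate $i$. The composition, random scan and random sequence kernels are
$$
P_C=P_1\cdots P_d,\qquad P_{\rm RS}=\sum_i r_iP_i,\qquad P_{\rm RQ}=\sum_j r_jP_{C,j}.
$$
Here the $P_{C,j}$ are compositions in various orders, and the selection probabilities are positive and sum to one.

Write $\varpi f=\int f\,d\varpi$ and $\Pi(z,\cdot)=\varpi$. The symbol $\|\cdot\|_2$ denotes both the norm of $L^2(\varpi)$ and the associated operator norm. By Jensen's inequality, every Markov kernel preserving $\varpi$ is a contraction on $L^2(\varpi)$.

For a Markov kernel $P$, put
$$
\Delta_P(z)=\|P(z,\cdot)-\varpi\|.
$$
This function is measurable, because the supremum may be taken over a countable generating algebra. It is convex in $P$, and for any Markov kernel $U$ preserving $\varpi$,
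$$
\Delta_{PU}\le\Delta_P,\qquad \Delta_{UP}\le U\Delta_P.\tag{2}
$$
In particular, if $P$ preserves $\varpi$, then $\Delta_{P^n}$ is nonincreasing in $n$. It therefore suffices to prove (1) for some power of $P$.

## 3. Convergence Rates Under Component-Wise Updates

One lemma serves for both kinds of ergodicity. Part (a) is the classical Doeblin argument, and part (b) is its counterpart in $L^2$.

**Lemma 1.** *Let $Q$ and $T$ be Markov kernels preserving $\varpi$, with $Q\ge cT$ for some $0<c\le1$. Put $\kappa(T)=\|T-\Pi\|_2+2(\varpi\Delta_T)^{1/2}$. Then for all $n$,*

*(a) $\ \sup\Delta_{Q^n}\le(1-c+2c\sup\Delta_T)^n$;*

*(b) $\ \|\Delta_{Q^n}\|_2\le(1-c+c\,\kappa(T))^n$.*

### 3.1 Uniform Ergodicity

Taking $T=\Pi$ in (a) shows that $Q\ge c\Pi$ implies uniform ergodicity. Also,
$$
P_{\rm RS}^d\ge r_1\cdots r_d\,P_C,\qquad P_{\rm RQ}\ge r_jP_{C,j}.\tag{3}
$$
If $P_C$ is uniformly ergodic, choose $T=P_C^k$ with $\sup\Delta_T<1/2$. Then (a) and (3) show that $P_{\rm RS}$ is uniformly ergodic, as is every $P_{\rm RQ}$ that includes $P_C$. This is JJN's Theorem 3.

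#### 3.1.1 Independence samplers

Suppose $P_i$ proposes $y_i$ from a fixed density $p_i$. If $x'$ denotes $x$ with $x_i$ replaced by $y_i$, the proposal is accepted with probability
$$
\min\left\{1,\frac{\pi(x')p_i(x_i)}{\pi(x)p_i(y_i)}\right\},
$$
taken as usual to be $1$ when the denominator vanishes. Denote the three resulting samplers by $P_{\rm CIS}$, $P_{\rm RSIS}$ and $P_{\rm RQIS}$. Put $p(x)=\prod_ip_i(x_i)$, $x_{[i]}=(x_1,\dots,x_i)$ and $x^{[i+1]}=(x_{i+1},\dots,x_d)$.

**Theorem 1** (JJN, Theorem 4). *Let $\delta,\varepsilon>0$. Assume that $p\ge\delta\pi$ on $\mathsf X$, and that*
$$
\pi(x)\pi(y)\ge\varepsilon\,\pi(x_{[i]},y^{[i+1]})\,\pi(y_{[i]},x^{[i+1]})>0\tag{4}
$$
*whenever $\pi(x)\pi(y)>0$ and $1\le i<d$. Then*
$$
P_{\rm CIS}(x,\cdot)\ge\delta\varepsilon^{\lfloor d/2\rfloor}\varpi\qquad\text{for every }x\in\mathsf X.
$$
*The samplers $P_{\rm CIS}$, $P_{\rm RSIS}$ and $P_{\rm RQIS}$ are uniformly ergodic, whatever the selection probabilities and the orders being mixed.*

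### 3.2 Geometric Ergodicity With Two Variables

Let $d=2$ and write $z=(x,y)$. Let $A$ be the Gibbs update that redraws $x$ from $\pi_{X|Y}(\cdot|y)$. Then $A$ is $\varpi$-reversible and $A^2=A$. Let $B$ be a $\varpi$-reversible update of $y$, such as a Gibbs step or any Metropolis–Hastings step for $\pi_{Y|X}$.

The measure $AB((x,y),\cdot)$ does not depend on $x$. Its second marginal defines a kernel $P_Y(y,\cdot)$ that preserves the marginal distribution $\varpi_Y$.

**Condition (H).** There are a measurable $W:\mathsf X_2\to[0,\infty)$ and constants $0<\lambda<1$ and $0\le b<\infty$ with $P_YW\le\lambda W+b$. For every sufficiently large $R$, there are an integer $m\ge1$ and a nonzero measure $\gamma$ such that
$$
P_Y^m(y,\cdot)\ge\gamma\qquad\text{whenever }W(y)\le R.
$$

We allow $m$ and $\gamma$ to depend on $R$; the minorant in JJN's Example 2 does depend on the level. Their theorems, read literally, use one $m$ and one $\gamma$ for all $R$. We call this the *global case*. In that case (H) holds with $W=0$, whatever drift inequality was assumed. The requirement $\lambda<1$ is printed in their Theorem 7 but omitted from Theorem 8. Outside the global case we take it to be intended.

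**Lemma 2.** *Under (H), there are $C<\infty$ and $0<t<1$ such that $V(x,y)=C(1+W(y))$ satisfies $\varpi V<\infty$ and, for all $(x,y)$ and $n\ge0$,*
$$
\|P_Y^n(y,\cdot)-\varpi_Y\|\le\Delta_{(AB)^n}(x,y)\le V(x,y)\,t^n.
$$

Thus $P_Y$ and the composition sampler $AB$ converge geometrically from every starting point. It remains to treat the other scans.

#### 3.2.1 Gibbs samplers

When $B$ is also a Gibbs update, set
$$
P_{\rm GS}=AB,\quad \tilde P_{\rm GS}=BA,\quad P_{\rm RQGS}=rAB+(1-r)BA,\quad P_{\rm RSGS}=rA+(1-r)B,
$$
where $0<r<1$. Let $P_X$ be the kernel of the first coordinate under $BA$.

**Theorem 2** (JJN, Theorem 7). *Assume (H), with both updates Gibbs updates. Then $P_Y$, $P_X$, $P_{\rm GS}$, $\tilde P_{\rm GS}$, $P_{\rm RQGS}$ and $P_{\rm RSGS}$ are geometrically ergodic. With $V$ and $t$ from Lemma 2,*
$$
\Delta_{P_{\rm RQGS}^{\,n}}\le(V+BV)\,[1-r(1-t)]^n,\qquad
\Delta_{P_{\rm RSGS}^{\,2n}}\le(V+BV)\,[1-r(1-r)(1-t)]^n.
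$$
*All six chains converge geometrically from every starting point satisfying*
$$
\int W(y')\,\pi_{Y|X}(y'|x)\,\mu_2(dy')<\infty,\tag{5}
$$
*and (5) holds $\varpi$-almost everywhere. In the global case all six are uniformly ergodic.*

#### 3.2.2 Hybrid samplers

For general $B$, set $P_{\rm HC}=AB$ and $P_{\rm RSH}=rA+(1-r)B$.

**Theorem 3** (JJN, Theorem 8, without its conditions on the proposal). *Assume (H), with $A$ a Gibbs update and $B$ $\varpi$-reversible. Then $P_Y$ and $P_{\rm HC}$ converge geometrically from every starting point. For each $0<r<1$, the kernel $P_{\rm RSH}$ satisfies (1) with $M\in L^2(\varpi)$, and so is geometrically ergodic.*

*The conclusion for $P_{\rm RSH}$ also holds for every Markov kernel $Q$ that preserves $\varpi$ and satisfies $Q^\ell\ge aAB$ for some $\ell\ge1$ and $a>0$. In the global case all these chains are uniformly ergodic.*

Theorem 3 covers both randomized Gibbs samplers. The separate proof of Theorem 2 adds the explicit bounds and the criterion (5).

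## 4. Examples

**Example 1.** Consider JJN's density $\pi(x,y)\propto\exp\{-(x^2+x^2y^2+y^2)\}$ with Gibbs updates and $W(y)=y^2$. The integral in (5) equals $1/[2(1+x^2)]$, so $P_YW\le1/2$. For $y^2\le R$, the density $\pi_{X|Y}(x|y)$ is at least a constant multiple of $e^{-(1+R)x^2}$. Hence (H) holds with $m=1$, and Theorem 2 applies from every starting point.

**Example 2.** The exceptional sets in Theorems 2 and 3 cannot be removed under (H). Take the standard bivariate normal density with correlation $2^{-1/2}$. Alter it on the line $x=0$ only, so that $\pi_{Y|X}(\cdot|0)$ is a positive density $h$ with $\int_s^\infty h=1/\log_2s$ for $s\ge4$. With Gibbs updates we still have $P_Y(y,\cdot)=\mathrm N(y/2,3/4)$, so (H) holds with $W(y)=y^2$.

Start the random scan at $(0,0)$ and let $n\ge2$. With probability $r(1-r)/(2n)$, the first two updates are $B$ and then $A$, and the first of them produces a value $y'\ge4^n$. Given $y'$ and the sequence of updates, the second coordinate at time $n$ is normal, possibly degenerate, with mean $2^{-j}y'$ for some $j\le n$. It is therefore at least $2^n$ with probability at least $1/2$. Consequently,
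$$
\Delta_{P_{\rm RSGS}^{\,n}}(0,0)\ge\frac{r(1-r)}{4n}-\Pr\{\mathrm N(0,1)\ge2^n\},
$$
which does not decay geometrically.

The update $B$ is also a Metropolis–Hastings step with proposal $\pi_{Y|X}(\cdot|x)$. So the example satisfies the second proposal condition of JJN's Theorem 8 as well.

## 5. Concluding Remarks

Uniform and geometric ergodicity pass from composition to random scan through the same recursion, read in the supremum norm in one case and in $L^2$ in the other. Lemma 1 requires neither reversibility nor a restriction on the number of components. The two-variable structure enters only in showing that some power $T$ of the composition kernel has $\kappa(T)<1$. Whenever that inequality can be verified for $d$ components, (3) and Lemma 1(b) give geometric ergodicity of the random scan in the same way.

## Supplement: Proofs

### S.1 Proof of Lemma 1

Write $Q=cT+(1-c)S$, where $S$ is a Markov kernel preserving $\varpi$. Put $D_n=\Delta_{Q^n}$ and $\nu_z=T(z,\cdot)-\varpi$.

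For a measurable set $E$, the function $f=Q^n(\cdot,E)-\varpi(E)$ satisfies $\varpi f=0$ and $|f|\le D_n$. Hence
$$
Q^{n+1}(z,E)-\varpi(E)=Qf(z)=c\,\nu_zf+(1-c)Sf(z).
$$
Taking absolute values and the supremum over $E$ gives
$$
D_{n+1}(z)\le c\,|\nu_z|D_n+(1-c)SD_n(z).\tag{6}
$$
The positive and negative parts of $\nu_z$ each have mass $\Delta_T(z)$. Since $D_0\le1$, this proves (a).

For (b), note that $|\nu_z|=\nu_z+2\nu_z^-$ and $\nu_z^-\le\varpi$. The Cauchy–Schwarz inequality for $\nu_z^-$ gives
$$
|\nu_z|D_n\le(T-\Pi)D_n(z)+2\Delta_T(z)^{1/2}\|D_n\|_2.
$$
Substituting in (6) and taking $L^2$ norms yields $\|D_{n+1}\|_2\le(c\,\kappa(T)+1-c)\|D_n\|_2$. $\square$

### S.2 Proof of Theorem 1

We may assume $\varepsilon\le1$: take $x=y$ in (4) if $d\ge2$, and set $\varepsilon=1$ if $d=1$. Then (4) also holds for $i=0$ and $i=d$. On $\mathsf X_+=\{\pi>0\}$ put $w=\pi/p$, so that $0<w\le1/\delta$. Since $p$ is a product, $w$ satisfies (4) too.

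Fix $x,y\in\mathsf X_+$. A sweep from $x$ that accepts all the proposals $y_1,\dots,y_d$ visits the points $z_i=(y_{[i]},x^{[i+1]})\in\mathsf X_+$. Its acceptance probabilities are $\alpha_i=\min\{1,w(z_i)/w(z_{i-1})\}$. Normalize the weights by setting
$$
\bar w_i=\sup\{w(u):u\in\mathsf X_+,\ u^{[i+1]}=x^{[i+1]}\},\qquad s_i=w(z_i)/\bar w_i\in(0,1].
$$
Then $s_0=1$ and $s_d\ge\delta w(y)$. We claim that
$$
\alpha_i\ge\min\{1,s_i/s_{i-1}\},\qquad\text{and}\qquad s_i\ge\varepsilon s_j\ \text{ for }i\le j.\tag{7}
$$

The first inequality holds because $\bar w_i$ is nondecreasing in $i$. For the second, take any $u$ in the set defining $\bar w_i$, and put $v=(u_{[i]},z_j^{[i+1]})$. This point lies in the set defining $\bar w_j$. Exchanging the tails of $z_i$ and $v$ after coordinate $i$ produces $z_j$ and $u$. So (4) gives
$$
w(z_i)\,\bar w_j\ge w(z_i)w(v)\ge\varepsilon\,w(z_j)w(u).
$$
Taking the supremum over $u$ proves (7).

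By (7),
$$
s_i\,\alpha_{i+1}\alpha_{i+2}\ \ge\ \min\Bigl\{s_i,\ s_{i+1},\ \frac{s_is_{i+2}}{s_{i+1}},\ s_{i+2}\Bigr\}\ \ge\ \varepsilon s_{i+2}.
$$
Iterate this inequality, starting from $s_0=1$ if $d$ is even and from $\alpha_1\ge s_1$ if $d$ is odd. The result is
$$
\alpha_1\cdots\alpha_d\ge\varepsilon^{\lfloor d/2\rfloor}s_d\ge\delta\varepsilon^{\lfloor d/2\rfloor}w(y).
$$

The final bound also holds when $\pi(x)=0$. In that case every proposal is accepted until the first $z_k\in\mathsf X_+$ is reached, so the product of acceptance probabilities is the same as for the starting point $z_k$. Thus, for every $x$,
$$
P_{\rm CIS}(x,E)\ge\int_{E\cap\mathsf X_+}\alpha_1\cdots\alpha_d\,p(y)\,\mu(dy)\ge\delta\varepsilon^{\lfloor d/2\rfloor}\varpi(E).
$$

Finally, any set of coordinates can be exchanged between two points, up to interchanging the points, by at most $d-1$ tail exchanges. So (4) holds for every ordering of the coordinates with $\varepsilon^{d-1}$ in place of $\varepsilon$, and every order of composition dominates a positive multiple of $\Pi$. Uniform ergodicity of all three samplers now follows from (3) and Lemma 1(a). $\square$

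### S.3 Proof of Lemma 2

We use Harris' theorem in the following form (Hairer and Mattingly (2011)).

> Let $K$ be a Markov kernel and $W$ a finite nonnegative measurable function with $KW\le\lambda W+L$, where $0<\lambda<1$ and $0\le L<\infty$. Suppose that, for some $R>2L/(1-\lambda)$, the measures $K(y,\cdot)$ with $W(y)\le R$ dominate a common nonzero measure. Then $K$ has a unique invariant probability measure $\eta$. Moreover, $\eta W<\infty$ and $\|K^n(y,\cdot)-\eta\|\le C(1+W(y))t^n$ for some $C<\infty$ and $0<t<1$.

Put $L=b/(1-\lambda)$, so that $P_Y^mW\le\lambda W+L$ for every $m\ge1$. Choose a large $R>2L/(1-\lambda)$, and then $m$ from (H). Harris' theorem applies to $K=P_Y^m$, and $\eta=\varpi_Y$ by uniqueness. Since total variation distance is nonincreasing in time, a bound of the same form holds for $P_Y$ itself.

The measures $(AB)^{n+1}((x,y),\cdot)$ and $\varpi$ are the images of $P_Y^n(y,\cdot)$ and $\varpi_Y$ under one kernel, namely $y'\mapsto AB((x,y'),\cdot)$. This gives the right-hand inequality after enlarging $C$. The left-hand inequality follows by taking marginals. $\square$

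### S.4 Proof of Theorem 2

Let $U$ be a word in $A$ and $B$ containing at least $N$ occurrences of the adjacent pair $AB$. Since $A^2=A$ and $B^2=B$, deleting repeated letters changes neither the kernel nor the number of such pairs. The resulting alternating word begins with $(AB)^N$ or with $B(AB)^N$. By (2) and Lemma 2,
$$
\Delta_U\le(V+BV)\,t^N.\tag{8}
$$

Each of $P_{\rm RQGS}^{\,n}$ and $P_{\rm RSGS}^{\,2n}$ is the average of a random word made of $n$ independent two-letter blocks. A block equals $AB$ with probability $a=r$ in the first case and $a=r(1-r)$ in the second. The number $N$ of such blocks is binomial, so $\mathrm E\,t^N=[1-a(1-t)]^n$. Convexity and (8) give the two stated bounds.

Inequality (8) also applies to $(BA)^{n+1}$ with $N=n$. This covers $\tilde P_{\rm GS}$ and, by taking marginals, $P_X$. Lemma 2 covers $P_{\rm GS}$ and $P_Y$.

The function $V+BV$ is finite exactly where (5) holds. This is almost everywhere, because $\varpi(BV)=\varpi V<\infty$. In the global case take $W=0$, so that $V+BV$ is constant. $\square$

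### S.5 Proof of Theorem 3

Lemma 2 covers $P_Y$ and $P_{\rm HC}$. Since $P_{\rm RSH}^2\ge r(1-r)AB$, it is enough to treat a general $Q$.

The operator $G=ABA$ is self-adjoint, and $G^n=(AB)^nA$ for $n\ge1$. Hence $\Delta_{G^n}\le Vt^n$. A standard argument, included for completeness, turns this into a norm bound; compare Roberts and Rosenthal (1997).

Let $f$ be bounded, with $\varpi f=0$ and $\|f\|_2=1$. Then $\|G^nf\|_2^2=\langle f,G^{2n}f\rangle\le\|G^{2n}f\|_2$. So, for $n$ a power of two,
$$
\|Gf\|_2^{2n}\le\|G^nf\|_2^2=\langle f,G^{2n}f\rangle\le2(\sup|f|)^2(\varpi V)\,t^{2n}.
$$
Taking $2n$th roots and letting $n\to\infty$ gives $\|Gf\|_2\le t$. Bounded functions are dense in $L^2(\varpi)$, so $\|G-\Pi\|_2\le t$.

Now put $T=(AB)^{k+1}=G^kB$. Since $T-\Pi=(G-\Pi)^kB$, for large $k$ we have
$$
\kappa(T)\le t^k+2(t^{k+1}\varpi V)^{1/2}<1.
$$
The kernel $Q_*=Q^{\ell(k+1)}$ dominates $a^{k+1}T$. By Lemma 1(b), $\|\Delta_{Q_*^n}\|_2\le\theta^{2n}$ for some $0<\theta<1$. Therefore
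$$
M=\sum_{n\ge0}\theta^{-n}\Delta_{Q_*^n}\in L^2(\varpi)\qquad\text{and}\qquad\Delta_{Q_*^n}\le M\theta^n.
$$
This is (1) for a power of $Q$, and hence for $Q$.

In the global case $V$ may be taken constant. Then $\sup\Delta_T<1/2$ for large $k$, and Lemma 1(a) gives uniform ergodicity. $\square$
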